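\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Identification of Stable Discontinuous Piecewise Affine Dynamics\\ at Rate $1/N$ from Large Noisy Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We consider single-input single-output piecewise affine state-space systems whose output is measured with noise of arbitrarily large variance $\sigma^2$. The state, the active mode, the subsystem matrices, the switching hyperplanes and the noise distribution are all unknown. We show that $N$ samples determine every coefficient of the state equation and of the hyperplanes, up to the choice of state coordinates, with error $O((1+\sigma^2)/N)$. With exogenous switching the error is at least of order $\sigma/\sqrt N$, even if the switching sequence is revealed. The result requires a uniformly stable system that jumps across its hyperplanes and satisfies generic rank conditions, a sign condition and a reachability condition. The model structure and a compact parameter set are known, and the input is iid with a positive, rapidly decaying density. A bounded state disturbance adds a term proportional to its amplitude. The estimator reads the data once, in time linear in $N$. For Gaussian noise with $\sigma\ge1$, the order $\sigma^2/N$ is optimal.
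\end{abstract}

\section{Introduction}

Many physical and engineered systems change their dynamics when an internal variable crosses a threshold. Relays, thermostats, dry friction and gain-scheduled controllers are familiar examples. Piecewise affine (PWA) models describe such behavior, and their identification is a central topic in hybrid systems; see the surveys \cite{paoletti,garulli}. A complete model has two parts: the subsystems, and the rule that selects among them.

The standard methods, such as clustering \cite{ferrari} and mixed-integer programming \cite{roll}, take the variables that cause the switching to be measured exactly. So does the learning theory of \cite{block}. Measurement noise hides those variables. This output-error problem is studied in \cite{rosenqvist,mejari}, and an errors-in-variables version for switched systems in \cite{ghareh}. We are not aware of a convergence rate for PWA systems with a hidden state and an unknown partition.

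Our starting point is the work of Hojjatinia, Lagoa and Dabbene \cite{hld}, who asked what a very long record can achieve against very large noise. They remove the noise bias from the algebraic method of \cite{vidal} and recover the subsystems of a switched autoregressive model from one averaged matrix. Their method allows arbitrary switching and is cheap for large $N$. It needs a parametric family for the noise, it averages polynomials whose degree is twice the number of modes, and it does not estimate the switching rule.

In this paper we keep their regime of long records, known input and large measurement noise, and we let the state cause the switching. This changes the answer to their question. Under Assumptions~\ref{a:signals} and~\ref{a:system} below, which chiefly ask for a stable, discontinuous and fully excited system, the whole state equation and the switching rule can be identified with error of order $(1+\sigma^2)/N$. In particular, this rate applies to the characteristic polynomial of every subsystem. Only the output map is left at the rate $N^{-1/2}$. The power of $\sigma$ does not grow with the number of modes, and the noise needs only two moments.

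The rate $1/N$ is classical for the \emph{location} of a jump \cite{ibragimov}. The closest result is Chan's theorem \cite{chan} for threshold autoregressions with process noise and exact measurements. There the threshold converges at rate $1/N$, but the coefficients converge at rate $N^{-1/2}$. Fast rates for deterministic systems in measurement noise were reported, mainly numerically, in \cite{horbelt}. Consistency of least squares for continuous maps of zero entropy is proved in \cite{mcgoff}.

The new ingredient here is a rigidity property: \emph{every} perturbation of the state equation, other than a change of coordinates, moves a jump of the input-output map. Each switching hyperplane thus acts like a binary sensor in the sense of \cite{wang}, placed inside the system and ahead of the noise. The main obstacle is feedback, since a wrongly predicted mode corrupts the simulated state and may cause further wrong modes.

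\subsection{Paper Organization}
Section~\ref{s:review} recalls the origin of the usual rate. Section~\ref{s:main} gives the model, the rigidity property, the algorithm and the main theorem. Section~\ref{s:lower} proves optimality, and Section~\ref{s:end} discusses limitations. The longer proofs are in the Appendix.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\sgn 0=+$. We write $a\lesssim b$ for $a\le Kb$. The constant $K$ may depend on the parameter set, the input density and stated bounds on initial states. It never depends on $N$, on the noise and disturbance levels, or on the confidence level. Primes mark quantities that belong to a second parameter $\theta'$.

\section{Identification at Rate $N^{-1/2}$: A Review}\label{s:review}

Consider a system with state $x_k\in\R^d$, scalar input $u_k$ and mode $\delta_k\in\{1,\dots,n\}$:
\begin{equation}\label{e:sys}
x_{k+1}=F_{\delta_k}r_k+w_k,\qquad z_k=Cx_k+\beta,\qquad y_k=z_k+\eta_k .
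\end{equation}
Here $r_k=[x_k^\top,\,u_k,\,1]^\top$ is the regressor, $F_i=[A_i~~B_i~~c_i]$, and $\eta_k$ is measurement noise. The disturbance $w_k$ is included only to quantify robustness. It is zero in this section.

The system is \emph{uniformly stable} if every product of $k$ of the matrices $A_i$ has norm at most $K\lambda^k$, with $\lambda<1$. The norm $\|x\|=\sup\lambda^{-k}|A_{i_k}\cdots A_{i_1}x|$, with the supremum over all products including the empty one, then satisfies $\|A_ix\|\le\lambda\|x\|$.

Suppose that the sequence $\delta_k$ is fixed and that the $F_i$ are perturbed by $h$. Then
\[
\|x'_{k+1}-x_{k+1}\|\le\lambda\|x'_k-x_k\|+Kh|r'_k|,
\]
so the output changes by $O(h)$. With Gaussian noise, the Kullback--Leibler divergence between the two records is $O(Nh^2/\sigma^2)$. Hence no method resolves $h\ll\sigma/\sqrt N$, even if it is told the switching sequence. The same inequality holds for a \emph{continuous} PWA system when one perturbation is added to all modes, because a continuous map with contracting pieces is a contraction. The next example indicates, informally, why a jump changes this.

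\begin{example}\label{ex}
Let $d=1$ and
\[
x_{k+1}=\begin{cases}a_1x_k+u_k,&x_k\ge\tau,\\ a_2x_k+b_2u_k+c_2,&x_k<\tau.\end{cases}
\]
A change of $a_1$ by $h$ moves the state by about $h$. At roughly $Nh$ instants it therefore moves the state across $\tau$, and the next output changes by a fixed amount. The divergence is then of order $Nh/\sigma^2$, which suggests that $a_1$ can be resolved to within $\sigma^2/N$.
\end{example}

\section{PWA System Identification in the Presence of Measurement Noise}\label{s:main}

From now on the mode is selected by $m$ hyperplanes, called \emph{guards}:
\begin{equation}\label{e:mode}
\delta_k=\iota(\sgn G_1r_k,\dots,\sgn G_mr_k),\qquad G_j=[g_j~~\gamma_j~~-\tau_j].
\end{equation}
The integers $d,n,m$ and the table $\iota$ are known. We label the modes so that $\iota(+,\dots,+)=1$, and we require $\iota(-,\dots,-)\ne1$.

To fix the state coordinates, we take $(A_1,B_1)$ in controller canonical form and $c_1=0$. Thus $B_1$ is the last unit vector and only the last row of $A_1$ is free. Every system whose first mode is stable and controllable can be written in this way.

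The guards are all of one of two types.
\begin{itemize}
\item \emph{Type U.} They involve the input, and are scaled so that $\gamma_j=1$.
\item \emph{Type X.} They involve only the state, so $\gamma_j=0$, and are scaled so that $g_jB_1=1$. We require the sign condition $g_jB_i>0$ for all $i,j$.
\end{itemize}
The \emph{pivot} of $r_k$ is the input $u_k$ in type U and the input $u_{k-1}$ in type X. Given the other inputs, each $G_jr_k$ is an affine function of the pivot with positive slope.

We write $\theta=(\varphi,\psi)$, where $\varphi=(F_1,\dots,F_n,G_1,\dots,G_m)$ describes the dynamics and $\psi=(C,\beta)$ the output map. We also use the following terms.
\begin{itemize}
\item A regressor is \emph{regular} if it lies on no guard. In type X, a state is \emph{regular} if it lies on no guard, and \emph{positive} if all guards are positive there. In type U, every state is regular and positive.
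\item A \emph{switching point} of guard $j$ is a regressor $r$ that lies on guard $j$ only, and whose two sides have different modes $i\ne i'$. It is a \emph{jump point} if also $C(F_i-F_{i'})r\ne0$.
\item A \emph{path} from $x$ is an undisturbed trajectory $r_0,\dots,r_k$, with $k\ge1$ and $x_0=x$, in which $r_0,\dots,r_{k-1}$ are regular. It is a \emph{crossing} if $r_k$ is a jump point. The set of end points of paths from $x$ is $\Rc(x)\subset\R^{d+1}\times\{1\}$.
\end{itemize}

\begin{assumption}[Signals]\label{a:signals}~
\begin{enumerate}[a.]
\item The inputs are iid with a continuous, strictly positive density $\nu$ that decays faster than every power of $|u|$.
\item The noise is independent of the inputs. Given its own past, $\eta_k$ has mean zero and variance at most a known $\sigma^2$.
\item The initial state satisfies $|x_0|\le L$. The disturbance is a deterministic sequence with $|w_k|\le\omega\le1$. The algorithm knows none of $x_0$, $w_k$, $\omega$.
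\end{enumerate}
\end{assumption}

\begin{assumption}[System]\label{a:system}
The parameter belongs to a known compact set $\Theta$ of parameters of the above form, all of the same type. No two elements of $\Theta$ differ only by a permutation of modes and guards. Every $\theta\in\Theta$ satisfies the following.
\begin{enumerate}[a.]
\item The system is uniformly stable.
\item $A_1$ is invertible, and the pairs $(C,A_1)$ and $(g_j,A_1)$ are observable.
\item The guards are distinct. For $i\ne i'$, the row $C(F_i-F_{i'})$ is not a multiple of any $G_j$.
\item For every regular state $x$, the interior of $\Rc(x)$ contains a regular regressor of each mode and a switching point of each guard.
\end{enumerate}
\end{assumption}

A few comments are in order. Assumption~\ref{a:signals} covers Gaussian inputs, and it allows heavy-tailed noise with time-varying distribution. By compactness, the stability constants and the pivot slopes are uniform over $\Theta$. Conditions b and c of Assumption~\ref{a:system} exclude only a proper algebraic set of parameters. Condition c is the discontinuity: it makes jump points dense among the switching points of each guard. Condition d rules out modes and guards that the system cannot reach. It is automatic for two broad classes.

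\begin{prop}\label{p:classes}
Suppose that conditions a--c of Assumption~\ref{a:system} hold, that each mode is selected at some regular regressor, and that each guard has a switching point. Then condition d holds in each of these cases:
\begin{enumerate}[(i)]
\item the guards are parallel;
\item the guards are of type X, in any arrangement, and only the last row of $F_i$ depends on $i$.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} See Appendix.\medskip

Case (i) covers state-space systems with a scalar switching variable. It includes almost every uniformly stable system with two modes separated by a hyperplane of the state-input space. Case (ii) covers linear plants under PWA state feedback. It also covers PWA autoregressive models of any order with one input term.

\subsection{Problem Statement and Preliminary Results}

\begin{problem}
Under Assumptions~\ref{a:signals} and~\ref{a:system}, estimate $\theta$ from $(u_k,y_k)$, $0\le k<N$.
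\end{problem}

The two assumptions are in force in the rest of the paper. We measure errors in the metric
\[
D(\theta,\theta')=\max\{|\varphi-\varphi'|^{1/2},\,|\psi-\psi'|\}.
\]
The lemmas below show that the mean-square simulation error of $\theta'$ is of order $D(\theta,\theta')^2$.

\medskip\noindent\textbf{On the Effect of Large Inputs:}
Rapidly increasing inputs hold the system in mode 1, where linear realization theory applies.

\begin{lemma}\label{l:steer}~
\begin{enumerate}[(i)]
\item For every $R$ there are $T_0,T_1,\dots$ with the following property. If $u_k\in[T_k,T_k+1]$ for all $k$, then every undisturbed trajectory of every $\theta\in\Theta$ with $|x_0|\le R$ has all guards positive at all times $k\ge1$. This also holds at time $0$ if $x_0$ is positive.
\item For each $\theta\in\Theta$ there is a guard $j$ such that, from every positive state and for every $s\ge2d+1$, some crossing ends on guard $j$ at time $s$ and has $\delta_0=\dots=\delta_{s-1}=1$.
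\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:ident}
Let $\theta\ne\theta'$ be in $\Theta$, with regular initial states $x$ and $x'$. Then some finite input sequence gives a path for both systems and ends with $z_k\neq z'_k$.
\end{lemma}
\noindent\textbf{Proofs:} See Appendix.

\medskip\noindent\textbf{On the Rigidity of the Switching Instants:}
Let $\Delta=(\Delta F_i,\Delta G_j)$ be a direction for $\varphi$ that preserves the canonical form and the type and scaling of the guards. Let $e_0\in\R^d$ be a direction for the initial state. Along a path, the derivative of the state obeys
\begin{equation}\label{e:sens}
e_{k+1}=A_{\delta_k}e_k+\Delta F_{\delta_k}r_k .
\end{equation}
If the path is a crossing that ends on guard $j$ at time $k$, the derivative of $G_jr_k$ is
\begin{equation}\label{e:zeta}
\zeta=\Delta G_j\,r_k+g_je_k .
\end{equation}

\begin{lemma}\label{l:rigid}
Let $\theta\in\Theta$, let $x$ be regular and let $e_0$ be arbitrary. If $\zeta=0$ for every crossing from $x$, then $\Delta=0$.
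\end{lemma}

\begin{proof}
Take a path from $x$ that ends in a positive state $\xi$, with derivative $e$. Reset the time to zero there, and continue with a crossing of length $s$ from Lemma~\ref{l:steer}(ii). For nearby inputs,
\begin{equation}\label{e:markov}
G_jr_s=g_jA_1^s\xi+\sum_{t=0}^{s-1}g_jA_1^{t}B_1\,u_{s-1-t}+\gamma_ju_s-\tau_j,
\end{equation}
and $\zeta$ is the derivative of the right-hand side. Both are affine functions of $(u_0,\dots,u_s)$. All nearby inputs with $G_jr_s=0$ give crossings, so $\zeta$ vanishes on an open piece of that hyperplane. Therefore $\zeta$ is a constant multiple of \eqref{e:markov}. The pivot has coefficient $1$ in \eqref{e:markov} for every parameter, and hence coefficient $0$ in $\zeta$. It follows that $\zeta$ is identically zero.

In particular, the Markov parameters $g_jA_1^tB_1$ with $t<2d$ have zero derivative. Write $g_j(qI-A_1)^{-1}B_1=p(q)/a(q)$, with $a$ monic of degree $d$. The derivative $(a\,\Delta p-p\,\Delta a)/a^2$ is $O(q^{-2d-1})$ at infinity, so its numerator is zero. By observability, $p$ and $a$ are coprime. Since $\deg\Delta a<d$, we get $\Delta a=0$ and $\Delta p=0$. In the canonical form this means $\Delta A_1=0$ and $\Delta g_j=0$.

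The constant term of $\zeta$ now gives $g_jA_1^se=\Delta\tau_j$ for all $s\ge2d+1$. Letting $s\to\infty$ gives $\Delta\tau_j=0$. Observability and invertibility then give $e=0$.

Thus $e_k=0$ at the end of every path whose last state is positive. In type U this covers all paths. In type X, the input $u_{k-1}$ can be changed freely without affecting $\delta_{k-1}$. The state $x_k$ is positive for all large $u_{k-1}$, and $e_k$ is affine in $u_{k-1}$. So $e_k=0$ at the end of every path in this case too.

By \eqref{e:sens}, $\Delta F_i\,r=0$ for every regular $r\in\Rc(x)$ of mode $i$. These regressors contain an open set, so $\Delta F_i=0$. By \eqref{e:zeta}, for each guard $j$ we have $\Delta G_j\,r=0$ at all its jump points in $\Rc(x)$. These contain an open piece of the guard, so $\Delta G_j$ is a multiple of $G_j$. The scaling forces $\Delta G_j=0$.
\end{proof}

\noindent\textbf{On the Simulation Error:}
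In the next two lemmas, $x_k$ is a trajectory of $\theta\in\Theta$ with disturbance at most $\omega$, and $x'_k$ is an undisturbed trajectory of $\theta'\in\Theta$. Both are driven by the same inputs, and $D=D(\theta,\theta')$. The first lemma shows that wrong modes do not accumulate.

\begin{lemma}\label{l:track}
There is $\kappa<1$ such that, for $|x_0|,|x'_0|\le R$ and all $k\ge 0$,
\begin{align*}
\E\big[|x_k-x'_k|+|x_k-x'_k|^2\big]+\Pb(\delta_k\ne\delta'_k)&\lesssim|\varphi-\varphi'|+\omega+\kappa^k,\\
\E(z_k-z'_k)^2&\lesssim D^2+\omega+\kappa^k .
\end{align*}
The term $\kappa^k$ can be omitted if $x_0=x'_0$ and, in type X, $\delta_0=\delta'_0$.
\end{lemma}

Call a pair $(x,x')$ \emph{$R$-good} if $|x|,|x'|\le R$ and $|x-x'|\le RD^2$. In type X we also require $|g_jx-\tau_j|\ge1/R$ and $|g'_jx'-\tau'_j|\ge1/R$ for all $j$.

\begin{lemma}\label{l:sep}
For every $R$ there are an integer $M$ and $\alpha>0$ such that, if $(x_0,x'_0)$ is $R$-good and $\omega\le\alpha D^2$, then
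\[
\E\min\Big\{1,\ \sum_{k=1}^M(z_k-z'_k)^2\Big\}\ge\alpha D^2 .
\]
\end{lemma}
\noindent\textbf{Proofs:} See Appendix.

\subsection{PWA Identification Algorithm}

The algorithm halves a confidence ball at each stage, using fresh data. Its selection rule is that of Birg\'e's estimators based on tests \cite{birge}. Its comparisons are majority votes over blocks, as in median-of-means tournaments \cite{lugosi}. The \emph{score} $S(\theta')$ of a candidate on a block of consecutive samples is $\sum_k(y_k-z'_k)^2$, where $z'_k$ is simulated from the zero state at the start of the block.

\begin{alg}[PWA Identification]\label{alg}~\\
Let $\sigma$, a confidence parameter $t\ge1$ and tuning constants $\varepsilon,K_0$ be given. Let $\rho_0>0$ be the $D$-diameter of $\Theta$, and set
\[
\rho_l=2^{-l}\rho_0,\qquad N_l=\lceil K_0(1+\sigma^2)/\rho_l^2\rceil,\qquad b_l=\lceil K_0(t+J-l)\rceil,
\]
where $J\ge0$ is the largest integer with $\sum_{l<J}b_lN_l\le N$. Start from any $\theta^0\in\Theta$. For $l=0,\dots,J-1$:
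\begin{enumerate}[Step 1.]
\item Take as candidates a maximal $\varepsilon\rho_l$-separated subset of $\{\theta'\in\Theta:D(\theta',\theta^l)\le\rho_l\}$.
\item Score the candidates on the next $b_l$ blocks of length $N_l$. One candidate \emph{beats} another if its score is smaller on more than half of the blocks.
\item Define the \emph{radius} of a candidate as its largest distance to a candidate that beats it, or zero if there is none. Let $\theta^{l+1}$ be a candidate of smallest radius.
\end{enumerate}
Return $\widehat\theta=(\widehat\varphi,\widehat\psi)=\theta^J$.
\end{alg}

The number of candidates per stage is $O(\varepsilon^{-2p})$, where $p$ is the number of parameters. Apart from the construction of $O(\log N)$ candidate sets, the algorithm thus makes one pass over the data, uses $O(N)$ arithmetic operations and stores $O(1)$ numbers.

\begin{thm}\label{t:main}
Let Assumptions~\ref{a:signals} and~\ref{a:system} hold. There are constants $\varepsilon,K_0,K$, depending only on $\Theta$, $\nu$ and $L$, such that for every $\theta\in\Theta$, $N\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,
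\begin{equation}\label{e:main}
|\widehat\varphi-\varphi|+|\widehat\psi-\psi|^2\le K\left(\frac{(1+\sigma^2)\,t}{N}+\omega\right).
\end{equation}
\end{thm}
\noindent\textbf{Proof:} See Appendix.\medskip

Summing the bounds of Lemma~\ref{l:track} over $k<N$ shows that the identified model also reproduces the hidden switching sequence.

\begin{cor}
Let $\omega=0$ and suppose that \eqref{e:main} holds. Drive the true and the identified systems with a new independent input of length $N$, from any initial states of norm at most $L$. Then the expected number of instants at which their modes differ is $O((1+\sigma^2)t)$, uniformly in $N$. So is the expected sum of squared differences of their noise-free outputs.
\end{cor}

\begin{example}
Example~\ref{ex} is of type X and falls under Proposition~\ref{p:classes}(i). The conditions on the system reduce to
\[
0<|a_1|<1,\quad |a_2|<1,\quad b_2>0,\quad C\ne0,\quad \big(b_2,\ (a_2-a_1)\tau+c_2\big)\ne(1,0).
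\]
The last condition says that the map is discontinuous. Without disturbance, all of $a_1,a_2,b_2,c_2,\tau$ are identified at rate $1/N$.
\end{example}

\section{Optimality of the Rates}\label{s:lower}

\begin{thm}\label{t:lower}
Let Assumptions~\ref{a:signals} and~\ref{a:system} hold, with $\omega=0$, known $x_0$ and iid $N(0,\sigma^2)$ noise. There is $\alpha_0>0$, depending only on $\Theta,\nu,L$, with the following property. Let $\theta,\theta'\in\Theta$ satisfy
\[
|\varphi-\varphi'|+|\psi-\psi'|^2\le\alpha_0\sigma^2/N
\]
and, in type X, assign the same mode to $x_0$. Then every test between $\theta$ and $\theta'$ errs with probability at least $1/4$ under one of them.
\end{thm}

\begin{proof}
The inputs have the same law under both parameters. The Kullback--Leibler divergence is therefore $\sum_{k<N}\E(z_k-z'_k)^2/(2\sigma^2)$. By the last sentence of Lemma~\ref{l:track}, it is $\lesssim ND^2/\sigma^2\le\alpha_0$. For small $\alpha_0$, Pinsker's inequality bounds the total variation distance by $1/2$.
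\end{proof}

Suppose that $x_0$ is regular for $\theta$ and that $\Theta$ contains a segment through $\theta$ along which only one coefficient varies. For large $N/\sigma^2$, the minimax error for that coefficient is then at least of order $\sigma^2/N$ if it belongs to $\varphi$, and of order $\sigma/\sqrt N$ if it belongs to $\psi$. For $\sigma\ge1$ and fixed $t$, both orders match Theorem~\ref{t:main}.

\section{Concluding Remarks}\label{s:end}

For stable, discontinuous and fully excited PWA systems, state-dependent switching lowers the error in the state equation from order $N^{-1/2}$ to order $N^{-1}$, at every fixed level of measurement noise.

The result has limits. Its constants come from compactness arguments and are not explicit, and the number of candidates is exponential in the number of parameters. The proof uses inputs of unbounded support. Unlike \cite{hld}, it does not allow arbitrary switching. With a disturbance of fixed size, the bound stops improving at the level $\omega$, and we have not determined the optimal rate under random process noise.

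\section{Appendix}

\subsection{Proof of Lemma~\ref{l:steer}}

(i) Once $T_0,\dots,T_{k-1}$ are chosen, $|x_k|$ is bounded uniformly over $\Theta$. The pivot slopes are bounded below. A large $T_k$ therefore makes all guards positive at time $k$ in type U, and at time $k+1$ in type X.

(ii) Choose the inputs that precede the pivot $v$ of $r_s$ one at a time, each large enough to keep all guards positive. Then $\delta_0=\dots=\delta_{s-1}=1$ and $G_jr_s=v+\ell_j$. Here $\ell_j=g_jx_s-\tau_j$ in type U, and $\ell_j=g_jA_1x_{s-1}-\tau_j$ in type X.

Let $j\ne j'$. If $g_j=g_{j'}$, then $\ell_j-\ell_{j'}$ is a fixed nonzero constant. Otherwise it depends on at least one of the $d$ inputs before the pivot, because $(A_1,B_1)$ is controllable and $A_1$ is invertible. The coefficients of these inputs depend neither on $s$ nor on the initial state. If the inputs increase fast enough, the latest nonzero coefficient determines the sign of $\ell_j-\ell_{j'}$.

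So the $\ell_j$ are distinct, and their order depends only on $\theta$. As $v$ decreases from $+\infty$ to $-\infty$, the guards change sign one at a time in a fixed order. The mode starts at $1$ and ends at $\iota(-,\dots,-)\ne1$. Its first change occurs at a switching point of a fixed guard $j$. By controllability, the affine map from the inputs to $(x_s,u_s)$ is onto. By Assumption~\ref{a:system}.c, a small change of the inputs therefore turns this switching point into a jump point. \qed

\subsection{Proof of Proposition~\ref{p:classes}}

(i) The proof of Lemma~\ref{l:steer}(i) does not use condition d. Together with controllability, it gives an open set $O$ of positive states reached by paths from $x$. Then $\Rc(x)$ contains all regressors whose state is in $O$ (type U) or in $A_1O+\R B_1$ (type X). This open set meets every guard and every slab. If one point of a parallel guard is a switching point, then all its points are.

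(ii) The state is a shift register whose last entry is set freely by the input. Every state $\xi$ can thus be reached at time $d$. For $1\le k<d$, the last entry of $x_k$ is then $\xi_k$, and each guard depends on the last entry. So the trajectory is a path unless $\xi$ lies on one of finitely many hyperplanes whose equations do not involve $\xi_d$. None of these hyperplanes is a guard. Their complement therefore contains a switching point of each guard and a regular point of each mode. \qed

\subsection{Proof of Lemma~\ref{l:ident}}

Suppose that $z_k=z'_k$ whenever the input gives a path for both systems. Consider such a joint path whose end states $\xi,\xi'$ are both positive. By Lemma~\ref{l:steer}(i), a box of further inputs keeps both systems in mode 1 for as long as we wish. Comparing the outputs on this box gives
\[
CA_1^sB_1=C'(A'_1)^sB_1,\qquad CA_1^s\xi+\beta=C'(A'_1)^s\xi'+\beta'\qquad(s\ge0).
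\]
Both realizations are minimal and in canonical form, so $A_1=A'_1$ and $C=C'$. Stability gives $\beta=\beta'$, and observability gives $\xi=\xi'$.

In type X, the difference $x_k-x'_k$ at the end of a joint path is affine in $u_{k-1}$, and both states are positive for large $u_{k-1}$. So in both types $x_k=x'_k$ at the end of every joint path.

Almost every input sequence keeps both trajectories regular. The set $\Rc(x)$ is a countable union of affine images of open sets of inputs. An affine map that is not onto has a null image. One that is onto sends a subset of full measure in an open set to a subset of full measure in its image. Hence the two transition maps agree almost everywhere on $\Rc(x)$.

By Assumption~\ref{a:system}.d, each $F_i$ agrees with some $F'_{i'}$ on a set of positive measure, and so equals it. Near a switching point in the interior of $\Rc(x)$, the transition map is not a single affine map. Every such point therefore lies on a guard of $\theta'$. It follows that each guard of $\theta$ is a guard of $\theta'$. The $F_i$ are distinct and so are the $G_j$, so $\theta'$ is a permutation of $\theta$. This contradicts Assumption~\ref{a:system}. \qed

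\subsection{Proof of Lemma~\ref{l:track}}

Stability gives $\E(1+|x_k|)^p\lesssim(1+|x_0|)^p$ for each fixed $p$. We also use the following bound. For a pivot slope $\gamma$, any real $b$, and $a\ge1$, $s>0$,
\begin{equation}\label{e:anti}
\E\big[(a+|u|)^3\,\one\{|\gamma u-b|\le s(a+|u|)\}\big]\lesssim s\,a^4 .
\end{equation}
Indeed, the part of the event with $i\le|u|<i+1$ has length $\lesssim s(a+i)$. Summing over $i$ and using the decay of $\nu$ proves \eqref{e:anti}.

Let $\chi(x,\tilde x)=1$ if the type is X and $\theta'$ assigns different modes to $x$ and $\tilde x$. Let $\chi=0$ otherwise. Define the metric
\[
\Gamma(x,\tilde x)=\big|(1+|x|)x-(1+|\tilde x|)\tilde x\big|+\chi(x,\tilde x).
\]
Let $\|\cdot\|$ be the contracting norm of $\theta'$, and put $e=x-\tilde x$ and $V=1+\|x\|+\|\tilde x\|$. Since $(|x|x-|\tilde x|\tilde x)^\top e\ge\frac12(|x|+|\tilde x|)|e|^2$, we have
\[
|e|+|e|^2+\chi\lesssim\Gamma\lesssim|e|V+\chi .
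\]
In Steps 1 and 2, $x_k$ and $\tilde x_k$ are two undisturbed trajectories of $\theta'$ with the same inputs. The constant $\kappa<1$ may increase from line to line.

\medskip\noindent\textbf{1. Synchronization.}
This step adapts the proof of the weak Harris theorem in \cite{hairer}. When $\chi_k=0$, say that the pair \emph{splits} at step $k$ if the two modes differ at time $k$ (type U) or at time $k+1$ (type X). A split requires $u_k$ to lie in a union of $m$ intervals, determined by the past, of total length $\lesssim\|e_k\|$. Without a split, $\chi_{k+1}=0$ and $\|e_{k+1}\|\le\lambda\|e_k\|$.

Let $q=\min\{1,\chi+(\|e\|/\epsilon)^{1/2}\}$. If $q_k<1$, then $\E[q_{k+1}\mid\text{past}]\le(\sqrt\lambda+K\epsilon)q_k$. Fix $\epsilon$ so that this factor is less than $1$. Since $q\le1$, the sequence $q_k$ is a supermartingale.

There is a constant $b$ with $\E V_M\le\lambda^MV_0+b$ for all $M$. If $V_0\le4b$, the inputs of Lemma~\ref{l:steer}(i) give a bounded $e_1$ and keep both trajectories in mode 1 from time 1 on. Fix $M$ so large that they give $q_M\le1/2$, and that $\lambda^M\le1/4$. The first $M$ of these inputs occur with a fixed positive probability. So there is $\kappa_1<1$ with $\E q_M\le\kappa_1q_0$ whenever $q_0<1$ or $V_0\le4b$.

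Choose $\mu>0$ with $\kappa_1(1+\mu b)<1$, and put $W=(q(1+\mu V))^{1/2}$. By Cauchy--Schwarz, $(\E W_M)^2\le\E q_M\,(1+\mu V_0/4+\mu b)$. Hence
\[
(\E W_M)^2\le
\begin{cases}
\kappa_1(1+\mu b)\,W_0^2,& q_0<1\text{ or }V_0\le4b,\\[2pt]
\dfrac{1+2\mu b}{1+4\mu b}\,W_0^2,&\text{otherwise.}
\end{cases}
\]
Iterating, and using $q\le W$ and the supermartingale property, we get $\E q_k\lesssim\kappa^kV_0^{1/2}$. Since $\Gamma\lesssim qV^2$, another use of Cauchy--Schwarz gives
\begin{equation}\label{e:sync}
\E\,\Gamma_k\lesssim\kappa^kV_0^3 .
\end{equation}

\noindent\textbf{2. Lipschitz dependence on the initial state.}
Suppose that $\chi_0=0$, and let $T$ be the step of the first split. On $\{T\ge k\}$ we have $\Gamma_k\lesssim\lambda^k|e_0|V_k$. Moreover $V_{j+1}\lesssim V_j+|u_j|$, and $(1+|u|)^3\nu(u)$ is bounded. Thus
\[
\E[\one\{T=j\}V_{j+1}^3]\lesssim\lambda^j|e_0|V_0^3 .
\]
Apply \eqref{e:sync} from time $j+1$ and sum over $j<k$. Together with \eqref{e:sync} for the case $\chi_0=1$, this gives
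\begin{equation}\label{e:lip}
\E\,\Gamma_k\lesssim\kappa^k(|e_0|+\chi_0)V_0^3 .
\end{equation}

\noindent\textbf{3. Change of parameter.}
We return to the trajectories of the lemma and telescope, as in perturbation bounds for Markov chains \cite{rudolf}. Put $s=|\varphi-\varphi'|+\omega$. Let $x^{(j)}$ be the undisturbed trajectory of $\theta'$ that starts from $x_j$ at time $j$. For $k\ge1$,
\begin{equation}\label{e:tele}
\Gamma(x'_k,x_k)\le\Gamma(x'_k,x_k^{(1)})+\sum_{j=1}^{k-1}\Gamma(x^{(j)}_k,x^{(j+1)}_k).
\end{equation}
The first term has expectation $\lesssim\kappa^k$ by \eqref{e:sync}.

At time $j+1$, the two trajectories in the $j$th term are at $x^{(j)}_{j+1}$ and $x_{j+1}$, both of norm $\lesssim|r_j|$. Their distance is $\lesssim s|r_j|$ and they have $\chi=0$, unless one of two events occurs.
\begin{itemize}
\item The parameters $\theta$ and $\theta'$ assign different modes to $r_j$. Then $|G_ir_j|\lesssim s|r_j|$ for some guard $i$.
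\item They assign the same mode, the type is X, and a guard of $\theta'$ separates the two states. Then $|G_ir_{j+1}|\lesssim s|r_j|$ for some guard $i$.
\end{itemize}
For each event, condition on all inputs except the relevant pivot and apply \eqref{e:anti}. This gives
\[
\E\Big[\big(|x^{(j)}_{j+1}-x_{j+1}|+\chi(x^{(j)}_{j+1},x_{j+1})\big)\,|r_j|^3\Big]\lesssim s .
\]
For the first event, the distance contributes one more factor $|r_j|$. We then use \eqref{e:anti} with the exponents $3,4$ replaced by $4,5$, which has the same proof. By \eqref{e:lip}, the $j$th term of \eqref{e:tele} has expectation $\lesssim s\kappa^{k-j}$. Therefore $\E\,\Gamma(x'_k,x_k)\lesssim s+\kappa^k$.

If $x_0=x'_0$, then $x'=x^{(0)}$, and the first term of \eqref{e:tele} is the term $j=0$ of the sum. The same estimate applies to it, since in type X the hypothesis $\delta_0=\delta'_0$ excludes the first event. This removes $\kappa^k$.

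Finally, $\delta_k\ne\delta'_k$ requires that $\theta$ and $\theta'$ disagree at $r_k$, or that $\theta'$ assigns different modes to $r_k$ and $r'_k$. For $k\ge1$ these events have probabilities $\lesssim s$ and $\lesssim\E\,\Gamma(x'_k,x_k)$. The output bound follows from $z_k-z'_k=C(x_k-x'_k)+(C-C')x'_k+\beta-\beta'$. At $k=0$ the bounds are immediate, using \eqref{e:anti} for the modes in type U. \qed

\subsection{Proof of Lemma~\ref{l:sep}}

Suppose that the lemma fails for some $R$. For each integer $q$ there is then a counterexample with $M=q$ and $\alpha=1/q$. Denote its parameters by $\theta_q,\theta'_q$, their distance by $D_q>0$, and its initial states by $\xi_q,\xi'_q$. Along a subsequence these converge to $\theta,\theta'\in\Theta$ and to regular states $\xi,\xi'$. The disturbances are $o(D_q^2)$.

If $\theta\ne\theta'$, take the input of Lemma~\ref{l:ident}. For all nearby inputs and all large $q$, both systems follow the same modes as their limits. Their outputs then differ by a fixed amount with a fixed probability, which is a contradiction.

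So $\theta=\theta'$, $D_q\to0$ and $\xi=\xi'$. Along a further subsequence,
\[
\frac{\varphi'_q-\varphi_q}{D_q^2}\to\Delta,\qquad
\frac{\psi'_q-\psi_q}{D_q}\to(\Delta C,\Delta\beta),\qquad
\frac{\xi'_q-\xi_q}{D_q^2}\to e_0,
\]
and one of the first two limits has norm one. Near any fixed path from $\xi$ that ends at time $k$, both systems follow the modes of that path up to time $k-1$ when $q$ is large. Hence $x'_k-x_k=D_q^2(e_k+o(1))$ uniformly over nearby inputs, with $e_k$ given by \eqref{e:sens}.

Suppose that $(\Delta C,\Delta\beta)\ne0$. Since $\Rc(\xi)$ has an interior point, some path has $\Delta C\,x_k+\Delta\beta\ne0$. For all nearby inputs we then have $|z'_k-z_k|\gtrsim D_q$, which is a contradiction.

Otherwise $\Delta\ne0$. By Lemma~\ref{l:rigid}, some crossing from $\xi$ has $\zeta\ne0$. Let it end on guard $j$ at time $k$, between modes $i$ and $i'$. Take a small box of inputs around it on which $\zeta$, $C(F_i-F_{i'})r_k$ and the other guards at time $k$ stay away from zero. On this box, the $j$th guard values of the two systems differ by $D_q^2(\zeta+o(1))$. Each value is affine in the pivot, with slope bounded above and below. For all other inputs in a smaller box, the two values therefore have opposite signs on an interval of pivots of length $\gtrsim D_q^2$.

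Since $\nu$ is continuous and positive, this event has probability $\gtrsim D_q^2$. On it, one system uses mode $i$ and the other uses mode $i'$. So $|z'_{k+1}-z_{k+1}|$ is bounded below, which is again a contradiction. In this proof the implied constants may depend on the chosen path, but not on $q$. \qed

\subsection{Proof of Theorem~\ref{t:main}}

Here ``the past'' of a block means all inputs and noises that precede it.

\medskip\noindent\textbf{1. Most blocks start from a bounded state.}
Let $v_i$ be the contracting norm of the true state at the start of the $i$th block of a stage. Then $\E[v_{i+1}\mid\text{past}]\le\lambda v_i+b$ for a constant $b$, and $\E v_0\lesssim1$. Put $W_i=v_i+R_0$ with $R_0\ge1$, and $\bar\lambda=(1+\lambda)/2$. Then
\[
\E[W_{i+1}\mid\text{past}]\le(1+2b/R_0)\,\bar\lambda^{\one\{v_i>R_0\}}\,W_i .
\]
Dividing $W_i$ by the product of the preceding factors gives a supermartingale. By Markov's inequality, the probability that at least a tenth of the $b_l$ blocks have $v_i>R_0$ is $\lesssim[(1+2b/R_0)\bar\lambda^{1/10}]^{b_l}$. Fix $R_0$ so that the bracket is less than $1$.

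\medskip\noindent\textbf{2. Comparison on one block.}
Consider a block of stage $l$ that starts with $v_i\le R_0$, and condition on its past. Write $\rho=\rho_l$, and suppose that
\[
\omega\le\varepsilon^2\rho^2,\qquad D(\theta,\theta_1)\le\varepsilon\rho,\qquad D:=D(\theta,\theta_2)\ge\rho/8 .
\]
We show that $S(\theta_1)<S(\theta_2)$ with probability at least $0.9$, if $\varepsilon\le1/8$ is small and $K_0\ge1$ is large. For any candidate,
\[
S(\theta')-\sum_k\eta_k^2=Q(\theta')+Z(\theta'),\qquad Q=\sum_k(z_k-z'_k)^2,\quad Z=2\sum_k\eta_k(z_k-z'_k).
\]
Assumption~\ref{a:signals}.b gives $\E[Z^2\mid\text{inputs}]\le4\sigma^2Q$.

Consider $\theta_2$, and count time from the start of the block. For $k\ge N_l/2$ we have $\kappa^k\lesssim1/N_l\lesssim D^2$, and also $\omega\le D^2$. Lemma~\ref{l:track} gives $\E|x_k-x'_k|\lesssim D^2$. The states have bounded means and the guard values have bounded densities. So $(x_k,x'_k)$ fails to be $R$-good with probability $\lesssim1/R$. Fix $R$ to make this at most $0.01$. Take $M,\alpha$ from Lemma~\ref{l:sep}, and require $64\varepsilon^2\le\alpha$.

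Cut the second half of the block into windows of length $M$. With probability at least $0.98$, at least half of the windows start from an $R$-good pair. Let $X_i\in[0,1]$ be the truncated sum of Lemma~\ref{l:sep} on window $i$, and let $\mu_i$ be its mean given the inputs before that window. On the event just described, and for large $K_0$,
\[
\sum_i\mu_i\ge H:=\alpha_1N_l\rho^2,
\]
where $\alpha_1>0$ depends on neither $\varepsilon$ nor $K_0$.

By convexity, $\exp\sum_i((1-e^{-1})\mu_i-X_i)$ is a supermartingale. Therefore
\[
\Pb\Big(\sum_iX_i\le H/2,\ \sum_i\mu_i\ge H\Big)\le e^{-H/8}.
\]
Given inputs with $Q(\theta_2)\ge H/2$, Chebyshev's inequality gives $|Z(\theta_2)|\le Q(\theta_2)/2$ except with probability $32\sigma^2/H$. Since $H\ge\alpha_1K_0(1+\sigma^2)$, for large $K_0$ we obtain
\[
\Pb\big(Q(\theta_2)+Z(\theta_2)\ge H/4\big)\ge0.95 .
\]
For $\theta_1$, Lemma~\ref{l:track} gives $\E Q\lesssim1+\varepsilon^2N_l\rho^2$, and $\E|Z|\le\sigma^2+\E Q$. So $\E|Q+Z|\lesssim(K_0^{-1}+\varepsilon^2)H$. For small $\varepsilon$ and large $K_0$, Markov's inequality gives $Q(\theta_1)+Z(\theta_1)<H/4$ with probability at least $0.95$. This proves the claim. We now fix $\varepsilon$.

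\medskip\noindent\textbf{3. One stage.}
Suppose that $D(\theta^l,\theta)\le\rho_l$ and $\omega\le\varepsilon^2\rho_l^2$. Some candidate $\theta_1$ is then within $\varepsilon\rho_l$ of $\theta$. Call a candidate \emph{far} if its distance from $\theta$ is at least $\rho_l/8$.

Fix a far candidate, and count the blocks that start with $v_i\le R_0$ and on which $\theta_1$ does not have the smaller score. By Step 2 and the Azuma--Hoeffding inequality, this count is below $0.3\,b_l$ except with probability exponentially small in $b_l$. The number of candidates is bounded. Combining this with Step 1 and increasing $K_0$, we find that the probability that the suppositions hold and $\theta_1$ fails to beat some far candidate is at most $e^{-t-(J-l)}$.

If $\theta_1$ beats all far candidates, its radius is at most $\rho_l/4$. So is the radius of $\theta^{l+1}$. Either $\theta^{l+1}$ is not far, or it is beaten by $\theta_1$ and so lies within $\rho_l/4$ of it. In both cases $D(\theta^{l+1},\theta)\le\rho_l/2=\rho_{l+1}$.

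\medskip\noindent\textbf{4. Conclusion.}
The failure probabilities sum to at most $e^{-t}$. Suppose that no stage fails. If $\omega\le\varepsilon^2\rho_l^2$ at every stage, then $D(\widehat\theta,\theta)\le\rho_J$. Otherwise let $l$ be the first stage at which this inequality is false. Then $D(\theta^l,\theta)\le\rho_l<\sqrt\omega/\varepsilon$, and the remaining stages move the estimate by at most $2\rho_l$ in total. In both cases
\[
D(\widehat\theta,\theta)^2\lesssim\rho_J^2+\omega .
\]
A schedule with $J+1$ stages needs more than $N$ samples, so
\[
N\lesssim\sum_{l=0}^{J}(t+J+1-l)\,\frac{1+\sigma^2}{4^{J-l}\rho_J^2}\lesssim\frac{(1+\sigma^2)\,t}{\rho_J^2}.
\]
Hence $\rho_J^2\lesssim(1+\sigma^2)t/N$, which proves \eqref{e:main}. \qed

\end{document}
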